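# A Short Proof of the Orthogonal Lasso Theorems for Dynamic Panels under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semenova, Goldman, Chernozhukov and Taddy (2023) established oracle rates, pointwise inference and simultaneous inference for high-dimensional heterogeneous treatment effects in beta-mixing panels. This paper gives a short, self-contained proof of all three results under the same or weaker conditions. The main tool is a telescoping covariance bound. Applied to the gradient of a smoothed maximum, it gives the maximal inequality needed for estimation. Applied to the Hessian of a smoothed indicator, it gives both central limit theorems. The proof uses no coupling, no large and small blocks, and no imported limit theorem.

*Keywords:* Orthogonal Lasso, Debiasing, Dynamic Panel Data, Cross-fitting, Mixing, Lindeberg Method.

## 1. Introduction

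A treatment effect that varies with many characteristics is a high-dimensional parameter. In a dynamic panel, it has to be learned from dependent observations that also serve to estimate the controls. Semenova, Goldman, Chernozhukov and Taddy (2023), henceforth SGCT, solved this problem with the Orthogonal Lasso and its debiased version. Their three main theorems give the oracle rate, pointwise normality and simultaneous confidence intervals.

This paper gives a simpler proof of those theorems. To see the idea, let $S_m=\xi_1+\dots+\xi_m$ be a sum of centered mixing vectors, and expand a smooth function $f(S_m)$ around $S_{m-1}$. Dependence enters through terms of the form
$$\mathrm E\langle H(S_{m-1}),\eta_m\rangle ,$$
where $H$ is a derivative of $f$ and $\eta_m$ is a centered function of the $m$th observation. Write $H(S_{m-1})$ as the sum of its increments. Each increment is small, and its covariance with $\eta_m$ decays with the lag. The whole term is therefore of the same order as the next Taylor remainder, and the computation for independent data goes through. The choice $H=\nabla f$ yields a maximal inequality, and $H=\nabla^2f$ yields Gaussian approximation.

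The original proof, the only one we know of, has more than thirty lemmas and corollaries. It draws on the couplings of Strassen, Dudley–Philipp and Berbee, tail bounds for products of sub-Gaussian variables (Kock and Tang, 2019), the martingale central limit theorem of McLeish (1974), and the high-dimensional central limit theorem for mixing data of Chernozhukov, Chetverikov and Kato (2019). We use none of these. Beyond elementary inequalities, we take for granted only Taylor's formula, Gaussian integration by parts and the usual moment bounds for sub-Gaussian maxima.

The ingredients have precedents. The telescoping step is that of Rio's (1997) Lindeberg method for scalar mixing sequences; see also Neumann (2013). The covariance inequality inside it is of the type due to Davydov (1968) and Yoshihara (1976). We use the step with the dual pair of norms $(\ell_1,\ell_\infty)$, where its constant is free of the dimension. The resulting maximal inequality is a mixing version of Nemirovski's (see Dümbgen et al., 2010). Smoothing the maximum follows Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). The Gaussian anti-concentration and comparison bounds, and the ideas of the proofs we include, are from Chernozhukov, Chetverikov and Kato (2015).

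The closest Gaussian approximation argument is that of Belloni and Oliveira (2018), who apply Lindeberg's method to maxima of martingales. They require control of the predictable quadratic variation in the semidefinite order, which SGCT do not assume. Telescoping lets us work with unconditional covariances instead. Jirak, Peer and Wu (2026) obtain sharp rates for stationary processes under physical dependence by a much longer argument. We do not seek sharp rates of Gaussian approximation.

On the statistical side, the estimators are those of SGCT, who build on Robinson (1988), Chernozhukov et al. (2018), Zhang and Zhang (2014) and van de Geer et al. (2014). The near-independence of a fold and its training sample is also their idea; Yu et al. (2026) use a similar bound for a single time series. Our Lasso step is standard (Bickel, Ritov and Tsybakov, 2009; van de Geer and Bühlmann, 2009), and our treatment of the inverse covariance matrix condenses that of Cai, Liu and Luo (2011). Bounding the debiasing error through the Lasso's first-order condition follows Javanmard and Montanari (2018).

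**Structure of the paper.** Section 2 describes the model and Section 3 the estimators. Section 4 states the theorems, and Section 5 records two extensions. Appendices A–C develop the tools, and Appendix D proves the theorems.

## 2. The Set Up

**Model.** We observe $W_{it}=(X_{it},P_{it},Y_{it})$, consisting of controls, treatments and an outcome, for units $i\le N$ and periods $t\le T$. Let $\Phi_{it}=\sigma(W_{it'}:t'<t)$, and let $D_{it}=D(X_{it},P_{it})\in\mathbb R^d$ be a known dictionary. The model is
$$Y_{it}=D_{it}'\beta_0+e_{i0}(X_{it})+U_{it},\qquad \mathrm E[U_{it}\mid P_{it},X_{it},\Phi_{it}]=0,\qquad \|\beta_0\|_0=s .$$
The nonrandom function $e_{i0}$ includes the fixed effect of unit $i$.

**Reduced Forms and Residuals.** Suppose that $\mathrm E[D_{it}\mid X_{it},\Phi_{it}]=d_{i0}(X_{it})$, and put $l_{i0}=d_{i0}'\beta_0+e_{i0}$. The residuals $V_{it}=D_{it}-d_{i0}(X_{it})$ and $\widetilde Y_{it}=Y_{it}-l_{i0}(X_{it})$ satisfy
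$$\widetilde Y_{it}=V_{it}'\beta_0+U_{it}.$$

## 3. Cross-Fitting, Estimation, and Inference

**Notation.** Put $n=NT$, and let $\mathbb E_n$ denote the average over $(i,t)$. Limits are taken as $n\to\infty$, and the law of the data may depend on $n$. We write $x\lesssim y$ for $x=O(y)$, and $x\lesssim_P y$ for $x=O_P(y)$.

For vectors, matrices and arrays, $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $\langle\cdot,\cdot\rangle$ are entrywise. The largest $\ell_1$-norm of a column of $A$ is $\|A\|_{1,\infty}$. Thus $\|MA\|_\infty\le\|M\|_\infty\|A\|_{1,\infty}$, and the same bound holds for $AM$ if $A$ is symmetric.

Let $\mathrm{TV}(P_1,P_2)=\sup_E|P_1(E)-P_2(E)|$. The beta-mixing coefficient of two random elements is $\gamma(X,Y)=\mathrm{TV}(P_{X,Y},P_X\times P_Y)$. Finally, set
$$Q=\mathbb E_n\mathrm E[V_{it}V_{it}'],\quad \Theta=Q^{-1},\quad \Gamma=\mathbb E_n\mathrm E[V_{it}V_{it}'U_{it}^2],\quad \Sigma=\Theta\Gamma\Theta .$$

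### 3.1. The First Stage: Residuals

Split the periods into a fixed number $K\ge3$ of consecutive folds, each of length at least $cT$ for a constant $c>0$. Let $B_k$ be the data in fold $k$, and let $B_k^{\rm qc}$ be the data outside folds $k-1,k,k+1$. Estimates $\widehat d_{ik},\widehat l_{ik}$ are trained on $B_k^{\rm qc}$. For $t$ in fold $k$, put
$$\widehat V_{it}=D_{it}-\widehat d_{ik}(X_{it}),\qquad \widehat Y_{it}=Y_{it}-\widehat l_{ik}(X_{it}).$$

### 3.2. The Second Stage: Orthogonal Lasso

With $\lambda_\beta=C_\beta\sqrt{\log d/n}$, let
$$\widehat\beta_L\in\arg\min_\beta\ \mathbb E_n(\widehat Y_{it}-\widehat V_{it}'\beta)^2+\lambda_\beta\|\beta\|_1,\qquad \widehat U_{it}=\widehat Y_{it}-\widehat V_{it}'\widehat\beta_L .$$

### 3.3. The Third Stage: Debiasing

Let $\widehat Q=\mathbb E_n\widehat V_{it}\widehat V_{it}'$ and
$$\kappa_n=\sqrt{\log^3(d^2\log n)\log n/n},\qquad \lambda_Q=C_Q\kappa_n .$$
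Let $\check\Omega$ minimize $\|\Omega\|_1$ subject to $\|\widehat Q\Omega-I\|_\infty\le\lambda_Q$. The symmetric CLIME matrix $\widehat\Omega$ has in positions $(j,k)$ and $(k,j)$ whichever of $\check\Omega_{jk},\check\Omega_{kj}$ is smaller in absolute value. Define
$$\widehat\beta_{DL}=\widehat\beta_L+\widehat\Omega\,\mathbb E_n\widehat V_{it}\widehat U_{it},\qquad \widehat\Gamma=\mathbb E_n\widehat V_{it}\widehat V_{it}'\widehat U_{it}^2,\qquad \widehat\Sigma=\widehat\Omega\widehat\Gamma\widehat\Omega .$$

**Remark 3.1 (Conventions).** In three places we follow the proofs of SGCT rather than their displayed definitions. Fold lengths are of order $T$, since $K$ folds cannot all have length $\lfloor T/(K-1)\rfloor$ or more when $T$ is large. In the symmetrization, a tie is resolved by keeping either entry. The matrix $\widehat\Sigma$ uses $\widehat\Omega$, since $\widehat Q$ is singular when $d>n$.

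## 4. Theoretical Results

Assumptions 4.1–4.6 are those of SGCT, with the same numbers.

### 4.1. Rates of Convergence

**Assumption 4.1 (Sampling).** The model of Section 2 holds, units are independent, and $\log N=o(T)$. For constants $C_\kappa$ and $\kappa>0$ and all $q\ge1$,
$$\gamma(q):=\sup_{i,\bar t}\gamma\big((W_{it})_{t\le\bar t},(W_{it})_{t\ge\bar t+q}\big)\le C_\kappa e^{-\kappa q}.$$

**Assumption 4.2 (Identification).** The eigenvalues of $Q$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$.

**Assumption 4.3 (Tails).** For constants $\bar\sigma,\underline\sigma>0$, all $i,t,j$ and all $u\in\mathbb R$,
$$\mathrm E[e^{uV_{itj}}\mid X_{it},\Phi_{it}]\le e^{u^2\bar\sigma^2/2},\qquad \mathrm E[e^{uU_{it}}\mid V_{it},X_{it},\Phi_{it}]\le e^{u^2\bar\sigma^2/2},$$
and $\mathrm E[U_{it}^2\mid V_{it},X_{it},\Phi_{it}]\ge\underline\sigma^2$.

**Assumption 4.4 (Sparsity).** We have $\|\beta_0\|_1\lesssim1$, $(s\vee1)\kappa_n\to0$ and $d\to\infty$. The constants $C_\beta$ and $C_Q$ are large enough.

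**Assumption 4.5 (First Stage).** With probability $1-o(1)$, the estimates $(\widehat d_{ik})_{i\le N}$ and $(\widehat l_{ik})_{i\le N}$ of each fold lie in nonrandom sets $\mathcal D_n$ and $\mathcal L_n$. For some numbers $\mathbf d_n,\mathbf d_{n,\infty}$,
$$\sup_{\bar d\in\mathcal D_n}\max_j\ \mathbb E_n\mathrm E\big(\bar d_i(X_{it})-d_{i0}(X_{it})\big)_j^2\le\mathbf d_n^2,$$
and, with probability $1-o(1)$,
$$\sup_{\bar d\in\mathcal D_n}\max_{i,t}\|\bar d_i(X_{it})-d_{i0}(X_{it})\|_\infty\le\mathbf d_{n,\infty}.$$
The same bounds hold for $\mathcal L_n$ and $l_{i0}$ with numbers $\mathbf l_n,\mathbf l_{n,\infty}$. These rates obey
$$\mathbf d_n^2+\mathbf d_n\mathbf l_n=o(n^{-1/2}),\qquad \mathbf d_{n,\infty}+\mathbf l_{n,\infty}=o(\log^{-1/2}(dn)).$$

In particular,
$$\varepsilon_n:=\mathbf d_n^2+\mathbf d_n\mathbf l_n+(\mathbf d_{n,\infty}+\mathbf l_{n,\infty})\sqrt{\log d/n}=o(n^{-1/2}).$$

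**Theorem 4.1 (Oracle Rates).** *Under Assumptions 4.1–4.5,*
$$\Big(\mathbb E_n\big(V_{it}'(\widehat\beta_L-\beta_0)\big)^2\Big)^{1/2}\lesssim_P\sqrt{\frac{s\log d}{n}},\qquad \|\widehat\beta_L-\beta_0\|_1\lesssim_P\sqrt{\frac{s^2\log d}{n}}.$$

### 4.2. Pointwise Inference

**Assumption 4.6 (Inverse Covariance).** For constants $A_Q$ and $a_Q>1$, the $k$th largest absolute entry of every column of $\Theta$ is at most $A_Qk^{-a_Q}$. Moreover, with $s\ge1$,
$$\omega_n:=\lambda_Q^{1-1/a_Q}=o(s^{-1}\log^{-1/2}d).$$

**Theorem 4.2 (Pointwise Normality).** *Under Assumptions 4.1–4.6, for any constant $K_\alpha$,*
$$\sup_{\|\alpha\|_2=1,\ \|\alpha\|_1\le K_\alpha}\ \sup_{t}\left|\mathrm P\left(\frac{\sqrt n\,\alpha'(\widehat\beta_{DL}-\beta_0)}{\sqrt{\alpha'\Sigma\alpha}}<t\right)-\mathrm P\big(N(0,1)<t\big)\right|\to0 .$$
*The same holds if $\Sigma$ is replaced by any estimator that is consistent in $\|\cdot\|_\infty$.*

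SGCT also impose a Lindeberg condition, which we do not need.

### 4.3. Simultaneous Inference

**Assumption 4.7 (Many Coefficients).** (1) For some $\pi_n\ge1$, $\max_{i,t}\|V_{it}U_{it}\|_\infty\le\pi_n$ almost surely. (2) $\pi_n\log^{9/2}d=o(\sqrt n)$. (3) $\sqrt n\,\varepsilon_n+s\,\omega_n\log^{1/2}d=o(\log^{-1/2}d)$.

Let $\mathcal C$ and $\widehat{\mathcal C}$ be the correlation matrices of $\Sigma$ and $\widehat\Sigma$. Let $Z\sim N(0,\mathcal C)$ and $\widehat Z\mid\widehat{\mathcal C}\sim N(0,\widehat{\mathcal C})$. Define
$$M=\max_j\frac{\sqrt n\,|\widehat\beta_{DL,j}-\beta_{0j}|}{\Sigma_{jj}^{1/2}},\qquad \widehat M=\max_j\frac{\sqrt n\,|\widehat\beta_{DL,j}-\beta_{0j}|}{\widehat\Sigma_{jj}^{1/2}},$$
$$\tau_n=n^{-1/4}+\mathbf l_n+\sqrt{s\log d/n}+\mathbf l_n^2\log(d^2n).$$

**Theorem 4.3 (Simultaneous Inference).** *Under Assumptions 4.1–4.7,*
$$\sup_t\big|\mathrm P(M\le t)-\mathrm P(\|Z\|_\infty\le t)\big|\to0. \tag{4.1}$$
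*If also $\tau_n+\omega_n=o(\log^{-2}d)$, then*
$$\sup_t\big|\mathrm P(\widehat M\le t)-\mathrm P(\|\widehat Z\|_\infty\le t\mid\widehat{\mathcal C})\big|\to_P0. \tag{4.2}$$
*In that case, for $\vartheta\in(0,1)$, the conditional $(1-\vartheta)$-quantile $\widehat c$ of $\|\widehat Z\|_\infty$ satisfies*
$$\mathrm P\big(\beta_{0j}\in[\widehat\beta_{DL,j}\pm\widehat c\,(\widehat\Sigma_{jj}/n)^{1/2}]\text{ for all }j\le d\big)\to1-\vartheta. \tag{4.3}$$

**Remark 4.1 (Comparison with SGCT).** Displays (4.1) and (4.2) are their approximations over centered cubes, and their hypotheses imply ours. In place of (2), their Assumption 4.8 requires $\pi_n\log d\,\log n\,\log^{7/2}(dn)\lesssim n^{1/2-2c_2}$ for some $c_2\in(0,1/4)$. In (3) it has a rate $\rho_{NT}\ge\varepsilon_n$ on the left and an extra factor $\log^{-1/2}n$ on the right. Their condition for (4.2) has an extra factor $\log^{-1}n$ on the right. Their remaining conditions are not used.

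## 5. Extensions

**Slower Mixing.** The proofs use the decay of $\gamma$ and the condition $\log N=o(T)$ only through $\sum_q\gamma(q)^{1/2}\lesssim1$ and $N\gamma(q_0)\to0$, where $q_0$ is the shortest fold length. All three theorems hold under these two conditions, which allow polynomial mixing.

**Weaker Sparsity.** The remainder in Lemma D.3 involves the sum $s\kappa_n+\omega_n$ rather than the product $s\,\omega_n$. The sum may therefore replace the product in Assumptions 4.6 and 4.7.

## Appendix A. Tools: Two Consequences of Mixing

List the observations unit by unit, with index $m=T(i-1)+t$, and let $\mathcal F_m=\sigma(W_1,\dots,W_m)$. Independence of the units gives
$$\gamma\big((W_1,\dots,W_k),W_m\big)\le\gamma(m-k),\qquad k<m. \tag{A.1}$$
It also lets us replace $\Phi_{it}$ by $\mathcal F_{m-1}$ in Assumption 4.3.

Call a sequence $(\xi_m)$ *local* if each $\xi_m$ is a nonrandom function of $W_m$, where the function may depend on $m$. For example, $(V_m)$ and $(U_m)$ are local. Write
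$$S_m=\xi_1+\dots+\xi_m,\qquad \mu_r(\xi)=\max_m\big(\mathrm E\|\xi_m\|_\infty^r\big)^{1/r},\qquad L_p=\log(2p).$$

**Lemma A.1 (Telescoping Bound).** *Let $\xi_m\in\mathbb R^p$ and $\eta_m\in\mathbb R^{p'}$ be local, with finite fourth moments and $\mathrm E\eta_m=0$. Let $H:\mathbb R^p\to\mathbb R^{p'}$ satisfy $\|H(x)-H(y)\|_1\le\Lambda\|x-y\|_\infty$. Then, for every $m$,*
$$|\mathrm E\langle H(S_{m-1}),\eta_m\rangle|\le C_0\,\Lambda\,\mu_4(\xi)\,\mu_4(\eta),\qquad C_0=2\sum_{q\ge1}\gamma(q)^{1/2}.$$

*Proof.* Put $H_k=H(S_k)-H(S_{k-1})$. Since $H(S_0)=H(0)$ is nonrandom, the expectation equals $\sum_{k<m}\mathrm E\langle H_k,\eta_m\rangle$.

Let $P_1$ be the joint law of $(W_1,\dots,W_k)$ and $W_m$, and let $P_2$ be the product of their laws. Under $P_2$, the variable $\langle H_k,\eta_m\rangle$ has mean zero. The measure $\nu=|P_1-P_2|$ satisfies $\nu\le P_1+P_2$ and, by (A.1), has mass at most $2\gamma(m-k)$. Hölder's inequality with exponents $2,4,4$ gives
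$$|\mathrm E\langle H_k,\eta_m\rangle|\le\Lambda\int\|\xi_k\|_\infty\|\eta_m\|_\infty\,d\nu\le2\gamma(m-k)^{1/2}\Lambda\,\mu_4(\xi)\mu_4(\eta).$$
Sum over $k$. ∎

**Lemma A.2 (A Fold and Its Training Sample).** *If $q_0$ is the shortest fold length, then $\gamma(B_k,B_k^{\rm qc})\le3N\gamma(q_0)\to0$.*

*Proof.* For one unit, let $B$ be its data in fold $k$, and let $A$ and $C$ be its earlier and later training data, possibly empty. With coordinates put in a common order, consecutive laws in the list
$$P_{A,B,C},\qquad P_A\times P_{B,C},\qquad P_A\times P_B\times P_C,\qquad P_{A,C}\times P_B$$
are within $\gamma(q_0)$ in total variation. This distance is subadditive over independent units, which gives the bound. Finally, $n\to\infty$ and $\log N=o(T)$ force $T\to\infty$, so $N\gamma(q_0)\le C_\kappa e^{\log N-\kappa cT}\to0$. ∎

## Appendix B. Tools: Maximal Inequalities

For $x\in\mathbb R^p$ and $h>0$, write $\max x=\max_jx_j$ and $F_h(x)=h\log\sum_je^{x_j/h}$. The derivatives $w_j=\partial_jF_h$ form a probability vector, and $\partial_kw_j=w_j(1_{j=k}-w_k)/h$. Hence
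$$0\le F_h(x)-\max x\le h\log p,\quad \|\nabla F_h\|_1=1,\quad \|\nabla^2F_h\|_1\le2/h,\quad \|\nabla^3F_h\|_1\le6/h^2. \tag{B.1}$$

**Lemma B.1 (Mixing Sums).** *If $\xi_m\in\mathbb R^p$ is local, then*
$$\mathrm E\|\mathbb E_n(\xi_m-\mathrm E\xi_m)\|_\infty\lesssim\mu_4(\xi)\sqrt{L_p/n}.$$

*Proof.* Center $\xi_m$, which at most doubles $\mu=\mu_4(\xi)$, and replace it by $(\xi_m,-\xi_m)\in\mathbb R^{2p}$. Taylor's formula and Lemma A.1 with $H=\nabla F_h$ give
$$\mathrm EF_h(S_m)-\mathrm EF_h(S_{m-1})\le\mathrm E\langle\nabla F_h(S_{m-1}),\xi_m\rangle+\mu^2/h\le(2C_0+1)\mu^2/h .$$
Therefore $\mathrm E\|S_n\|_\infty\le\mathrm EF_h(S_n)\le hL_p+(2C_0+1)n\mu^2/h$. Take $h=\mu\sqrt{n/L_p}$. ∎

**Lemma B.2 (Chernoff's Bound).** *Let $\xi_m\in\mathbb R^p$ be local, with $\mathrm E[e^{u\xi_{mj}}\mid\mathcal F_{m-1}]\le e^{u^2\sigma^2}$ for all $m,j$ and $|u|\le1/(2\sigma)$. If $L_p\le n/4$, then*
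$$\mathrm P\big(\|\mathbb E_n\xi_m\|_\infty>3\sigma\sqrt{L_p/n}\big)\le1/(2p).$$

*Proof.* Take $u=\sigma^{-1}\sqrt{L_p/n}$. Successive conditioning gives $\mathrm Ee^{\pm uS_{nj}}\le e^{L_p}$, so $\mathrm P(\pm uS_{nj}>3L_p)\le e^{-2L_p}$. Add these $2p$ probabilities. ∎

## Appendix C. Tools: Gaussian Approximation

For real random variables, write $\mathrm{Kol}(X,Y)=\sup_t|\mathrm P(X\le t)-\mathrm P(Y\le t)|$. All test functions $f$ below are smooth with bounded derivatives.

For independent $Z\sim N(0,C)$ and $\widetilde Z\sim N(0,\widetilde C)$, differentiation in $u$ and Gaussian integration by parts give
$$\mathrm Ef(x+Z)-\mathrm Ef(x+\widetilde Z)=\frac12\int_0^1\mathrm E\big\langle\nabla^2f(x+\sqrt u\,Z+\sqrt{1-u}\,\widetilde Z),\,C-\widetilde C\big\rangle\,du. \tag{C.1}$$

**Lemma C.1 (Anti-concentration).** *If $Z\sim N(0,C)$ in $\mathbb R^p$ has unit variances, then $\mathrm P(t<\max Z\le t+\delta)\le\delta\sqrt{2L_p}$ for all $t$ and all $\delta>0$.*

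*Proof.* Delete repeated coordinates, so that $C_{jk}<1$ for $j\ne k$. The events $A_j=\{Z_j=\max Z\}$ then form a partition, up to null sets. Moreover $A_j=\{Z_j\ge\theta_j\}$, where
$$\theta_j=\max_{k\ne j}\frac{Z_k-C_{jk}Z_j}{1-C_{jk}}$$
is independent of $Z_j$ (an empty maximum is $-\infty$). With $\varphi$ the standard normal density,
$$\mathrm P(t<Z_j\le t+\delta,\ A_j\mid\theta_j)\le\delta\,\varphi(\theta_j\vee0)=\delta\,\mathrm E[Z_j^+1_{A_j}\mid\theta_j].$$
Take expectations, sum over $j$, and use $\mathrm E\|Z\|_\infty\le\sqrt{2L_p}$. ∎

**Lemma C.2 (Smooth Functions).** *Let $\xi_m\in\mathbb R^p$ be local, with $\mathrm E[\xi_m\mid\mathcal F_{m-1}]=0$ and $\mu_8(\xi)<\infty$. Suppose that $C_m=\mathrm E\xi_m\xi_m'$ satisfies $\|C_m\|_\infty\le\sigma^2$, and let $Z\sim N(0,\mathbb E_nC_m)$. If $\|\nabla^3f\|_1\le\Lambda$ everywhere, then*
$$|\mathrm Ef(S_n/\sqrt n)-\mathrm Ef(Z)|\lesssim\Lambda\,\big(\mu_8(\xi)^3+\sigma^3\sqrt{L_p}\big)/\sqrt n .$$

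*Proof.* Take independent $Z_m\sim N(0,C_m)$, and put
$$f_m(x)=\mathrm Ef\big((x+Z_{m+1}+\dots+Z_n)/\sqrt n\big).$$
Then $\|\nabla^3f_m\|_1\le\Lambda_n:=\Lambda n^{-3/2}$ and $f_{m-1}(x)=\mathrm Ef_m(x+Z_m)$. The difference to be bounded is
$$\sum_{m=1}^n\mathrm E[f_m(S_m)-f_{m-1}(S_{m-1})].$$
Taylor's formula, and (C.1) with $\widetilde Z=0$, give respectively
$$\begin{aligned}
f_m(x+\xi_m)&=f_m(x)+\langle\nabla f_m(x),\xi_m\rangle+\tfrac12\langle\nabla^2f_m(x),\xi_m\xi_m'\rangle+O(\Lambda_n\|\xi_m\|_\infty^3),\\
f_{m-1}(x)&=f_m(x)+\tfrac12\langle\nabla^2f_m(x),C_m\rangle+O(\Lambda_n\sigma^2\,\mathrm E\|Z_m\|_\infty).
\end{aligned}$$
Here $\mathrm E\|Z_m\|_\infty\le\sigma\sqrt{2L_p}$. Subtract, set $x=S_{m-1}$ and take expectations. The linear term vanishes by the martingale property. For the quadratic term, Lemma A.1 with $H=\nabla^2f_m$ gives
$$|\mathrm E\langle\nabla^2f_m(S_{m-1}),\ \xi_m\xi_m'-C_m\rangle|\le2C_0\Lambda_n\mu_8(\xi)^3 .$$
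Sum over $m$. ∎

**Lemma C.3 (Maxima).** *Let $Z\sim N(0,C)$ in $\mathbb R^p$ have unit variances, where $p$ and $C$ may depend on $n$.*

*(a) Let $\xi$ be as in Lemma C.2, with $\mathbb E_nC_m=C$, $\sigma\lesssim1$ and*
$$\big(\mu_8(\xi)^3+\sqrt{L_p}\big)L_p^{7/2}=o(\sqrt n). \tag{C.2}$$
*If $X=\max(S_n/\sqrt n)+o_P(L_p^{-1/2})$, then $\mathrm{Kol}(X,\max Z)\to0$.*

*(b) If $\widetilde Z\sim N(0,\widetilde C)$, then $\mathrm{Kol}(\max\widetilde Z,\max Z)\lesssim\big(L_p^2\|\widetilde C-C\|_\infty\big)^{1/3}$.*

*Proof.* Fix a smooth $g:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For $b>0$, put $\delta=b/\sqrt{L_p}$, $h=\delta/L_p$ and $f_t(x)=g((F_h(x)-t)/\delta)$. By (B.1) and the chain rule,
$$1\{\max x\le t-\delta\}\le f_t(x)\le1\{\max x\le t+\delta\},$$
$$\|\nabla^2f_t\|_1\lesssim L_p^2/b^2,\qquad \|\nabla^3f_t\|_1\lesssim L_p^{7/2}/b^3 .$$
Use $f_{t\pm2\delta}$ to bound $\mathrm P(X\le t)$ from above and below, and apply Lemma C.1 to intervals of length $3\delta$. For any random variable $X$ and random vector $R$, this yields
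$$\mathrm{Kol}(X,\max Z)\le\sup_t|\mathrm Ef_t(R)-\mathrm Ef_t(Z)|+\mathrm P(|X-\max R|>\delta)+3\sqrt2\,b .$$

For (a), take $R=S_n/\sqrt n$. For fixed $b$, the first term tends to zero by Lemma C.2 and the second by hypothesis. Then let $b\downarrow0$.

For (b), take $R=\widetilde Z$ and $X=\max\widetilde Z$. By (C.1), the bound is of order $L_p^2\|\widetilde C-C\|_\infty/b^2+b$. Minimize over $b$. ∎

## Appendix D. Proofs for Section 4

Put $L=\log d$, so that $\sqrt{L^3/n}=o(\kappa_n)$. We drop the index $m$ inside averages. Sub-Gaussianity implies, for every fixed $r$,
$$\max_{m,j}\mathrm E|V_{mj}|^r+\max_m\mathrm E|U_m|^r\lesssim1,\qquad \mu_r(V)\lesssim\sqrt L,\qquad \max_m\|V_m\|_\infty^2\lesssim_P\log(dn). \tag{D.1}$$
Moments of products are bounded by (D.1) and Hölder's inequality.

### D.1. Bounds on the Gram Matrix and the Score

Let $a_m=\widehat V_m-V_m$ and $b_m=\widehat Y_m-\widetilde Y_m$ be the first-stage errors, and define
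$$\widetilde Q=\mathbb E_nVV',\qquad G=\mathbb E_nVU,\qquad \widehat G=\mathbb E_n\widehat V(\widehat Y-\widehat V'\beta_0).$$

**Lemma D.1.** *Under Assumptions 4.1–4.5:*

*(a) $\|\widetilde Q-Q\|_\infty=o_P(\kappa_n)$, and $\|G\|_\infty\le3\bar\sigma^2\sqrt{\log(2d)/n}$ with probability $1-o(1)$.*

*(b) $\|\widehat Q-\widetilde Q\|_\infty+\|\widehat G-G\|_\infty+\|\mathbb E_naa'\|_\infty\lesssim_P\varepsilon_n$, and $\mathbb E_nb^2\lesssim_P\mathbf l_n^2$.*

*In particular, $\|\widehat Q-Q\|_\infty=o_P(\kappa_n)$.*

*Proof.* **Step 1 (True residuals).** Lemma B.1 with $\mu_4(VV')\lesssim L$ gives the first claim. Let $\zeta$ be an independent standard normal variable. For $|u|\le1/(2\bar\sigma^2)$,
$$\mathrm E[e^{uV_{mj}U_m}\mid\mathcal F_{m-1}]\le\mathrm E[e^{u^2\bar\sigma^2V_{mj}^2/2}\mid\mathcal F_{m-1}]=\mathrm E[e^{u\bar\sigma\zeta V_{mj}}\mid\mathcal F_{m-1}]\le\mathrm Ee^{u^2\bar\sigma^4\zeta^2/2}\le e^{u^2\bar\sigma^4}.$$
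Lemma B.2 with $\sigma=\bar\sigma^2$ completes (a).

**Step 2 (Reduction).** Stack $w_m=(V_m',U_m)'$ and $g_m=(a_m',b_m)'$. We have
$$\widehat Q-\widetilde Q=\mathbb E_n[Va'+aV'+aa'],\qquad \widehat G-G=\mathbb E_n[aU+(V+a)(b-a'\beta_0)].$$
Since $\|\beta_0\|_1\lesssim1$, part (b) follows from
$$\|\mathbb E_nwg'\|_\infty+\|\mathbb E_nag'\|_\infty\lesssim_P\varepsilon_n,\qquad \mathbb E_nb^2\lesssim_P\mathbf l_n^2. \tag{D.2}$$
As $K$ is fixed, we may treat one fold $k$ and set $g_m=0$ outside it. We may also clip the entries of $a_m$ at $\pm\mathbf d_{n,\infty}$ and $b_m$ at $\pm\mathbf l_{n,\infty}$. Clipping changes nothing with probability $1-o(1)$, and it does not increase mean squares.

**Step 3 (Fixed first stage).** Replace the trained functions by any fixed element of $\mathcal D_n\times\mathcal L_n$. Then $g_m$ is a nonrandom function of $X_m$, with entries bounded by $\bar g=\mathbf d_{n,\infty}+\mathbf l_{n,\infty}=o(1)$.

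The entries of $w_mg_m'$ are $\bar\sigma^2\bar g^2$-sub-Gaussian given $\mathcal F_{m-1}$, so Lemma B.2 gives $\|\mathbb E_nwg'\|_\infty\lesssim_P\bar g\sqrt{L/n}$. By Cauchy–Schwarz, the entries of the mean of $\mathbb E_nag'$ are at most $\mathbf d_n^2+\mathbf d_n\mathbf l_n$ in absolute value. By Lemma B.1, its deviation from that mean is $O_P(\bar g^2\sqrt{L/n})$ in $\|\cdot\|_\infty$. Markov's inequality bounds $\mathbb E_nb^2$. Thus (D.2) holds, with tail bounds that do not depend on the chosen element.

**Step 4 (Trained first stage).** By Step 3 and Fubini's theorem, (D.2) holds for the trained functions when $B_k$ and $B_k^{\rm qc}$ are drawn independently from their marginal laws. By Lemma A.2, passing to their true joint law changes every probability by $o(1)$. ∎

### D.2. Proof of Theorem 4.1

Let $\Delta=\widehat\beta_L-\beta_0$, and let $J$ be the support of $\beta_0$. If $C_\beta>12\bar\sigma^2$, Lemma D.1 and $s\kappa_n\to0$ show that, with probability $1-o(1)$,
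$$\|\widehat G\|_\infty\le\lambda_\beta/4,\qquad 16s\|A-Q\|_\infty\le C_{\min}/2\quad\text{for }A\in\{\widehat Q,\widetilde Q\}.$$
Work on this event. Comparing the objective at $\widehat\beta_L$ and at $\beta_0$ gives
$$\Delta'\widehat Q\Delta\le2\widehat G'\Delta+\lambda_\beta(2\|\Delta_J\|_1-\|\Delta\|_1).$$
Therefore
$$\Delta'\widehat Q\Delta+\tfrac12\lambda_\beta\|\Delta\|_1\le2\lambda_\beta\sqrt s\,\|\Delta\|_2. \tag{D.3}$$
In particular, $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$. For both choices of $A$, it follows that
$$|\Delta'(A-Q)\Delta|\le\|A-Q\|_\infty\|\Delta\|_1^2\le\tfrac12C_{\min}\|\Delta\|_2^2,$$
and so $\frac12C_{\min}\|\Delta\|_2^2\le\Delta'A\Delta\le2C_{\max}\|\Delta\|_2^2$. Returning to (D.3), we get $\|\Delta\|_2\le4\lambda_\beta\sqrt s/C_{\min}$. Hence
$$\Delta'\widetilde Q\Delta+\Delta'\widehat Q\Delta\lesssim sL/n,\qquad \|\Delta\|_1\lesssim s\sqrt{L/n}. \tag{D.4}$$
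This proves the theorem. ∎

### D.3. Proof of Theorem 4.2

Assumption 4.6 gives $\|\Theta\|_{1,\infty}\le C_\Theta:=A_Q\sum_{k\ge1}k^{-a_Q}$. By (D.1), $\|\Gamma\|_\infty\lesssim1$, and by Assumption 4.3, $\Gamma\succeq\underline\sigma^2Q$. Consequently
$$\|\Sigma\|_\infty\lesssim1,\qquad \Sigma\succeq(\underline\sigma^2/C_{\max})I. \tag{D.5}$$

**Lemma D.2 (CLIME).** *Under Assumptions 4.1–4.6, with probability $1-o(1)$,*
$$\|\widehat\Omega\|_{1,\infty}\le C_\Theta,\qquad \|\widehat\Omega-\Theta\|_{1,\infty}\lesssim\omega_n .$$

*Proof.* By Lemma D.1, $\|\widehat Q\Theta-I\|_\infty\le C_\Theta\|\widehat Q-Q\|_\infty\le\lambda_Q$ with probability $1-o(1)$, and then $\Theta$ is feasible. The program separates over columns, so $\|\check\Omega_{\cdot j}\|_1\le\|\Theta_{\cdot j}\|_1$ for every $j$. The identity
$$\check\Omega-\Theta=\Theta(\widehat Q\check\Omega-I)+(I-\widehat Q\Theta)'\check\Omega$$
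then gives $\|\check\Omega-\Theta\|_\infty\le2C_\Theta\lambda_Q$. Both bounds pass to $\widehat\Omega$, because $|\widehat\Omega_{jk}|\le|\check\Omega_{jk}|$ and $\Theta$ is symmetric.

For real numbers, $|x-y|\le|x|-|y|+2\min(|y|,|x-y|)$. Summing this inequality down column $j$ gives
$$\|\widehat\Omega_{\cdot j}-\Theta_{\cdot j}\|_1\le2\int_0^\infty\min(A_Qu^{-a_Q},\,2C_\Theta\lambda_Q)\,du\lesssim\lambda_Q^{1-1/a_Q}.\qquad ∎$$

**Lemma D.3 (Linearization).** *Under Assumptions 4.1–4.6,*
$$\sqrt n\,\|\widehat\beta_{DL}-\beta_0-\Theta G\|_\infty\lesssim_Pr_n:=\sqrt n\,\varepsilon_n+(s\kappa_n+\omega_n)\sqrt L .$$

*Proof.* Since $\mathbb E_n\widehat V\widehat U=\widehat G-\widehat Q\Delta$,
$$\widehat\beta_{DL}-\beta_0-\Theta G=\Theta(\widehat G-G)+\Theta(Q-\widehat Q)\Delta+(\widehat\Omega-\Theta)\mathbb E_n\widehat V\widehat U .$$
Lemma D.1 and (D.4) bound the first two terms. The Lasso's first-order condition gives $\|\mathbb E_n\widehat V\widehat U\|_\infty\le\lambda_\beta/2$, so Lemma D.2 bounds the third. ∎

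Because $s\kappa_n+\omega_n\lesssim s\,\omega_n$, we have $r_n\to0$. If Assumption 4.7 also holds, then $r_n=o(L^{-1/2})$.

*Proof of Theorem 4.2.* It suffices to treat an arbitrary sequence of admissible vectors $\alpha$. The variables
$$\xi_m=\alpha'\Theta V_mU_m/\sqrt{\alpha'\Sigma\alpha}$$
are local martingale differences with average variance one. Minkowski's inequality, (D.1) and (D.5) give $\mu_8(\xi)\lesssim\|\Theta\alpha\|_1\le C_\Theta K_\alpha$. By Lemma D.3, the statistic in the theorem is $S_n/\sqrt n+o_P(1)$. Apply Lemma C.3(a) with $p=1$, and take left limits in $t$ to obtain the strict inequality.

Replacing $\Sigma$ by a consistent estimator changes $\alpha'\Sigma\alpha$ by at most $K_\alpha^2\,o_P(1)$. By (D.5), the statistic is still $S_n/\sqrt n+o_P(1)$, and the same argument applies. ∎

### D.4. Estimation of $\Sigma$

**Lemma D.4.** *Under Assumptions 4.1–4.6, if $L^5\lesssim n$, then $\|\widehat\Sigma-\Sigma\|_\infty\lesssim_P\tau_n+\omega_n$.*

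*Proof.* Let $R=\widehat U-U=b-a'\beta_0-\widehat V'\Delta$. By Lemma D.1, (D.4) and $sL/\sqrt n\le s\kappa_n\to0$,
$$\mathbb E_nR^2+\max_j\mathbb E_na_j^2\lesssim_P\mathbf l_n^2+n^{-1/2}.$$
Put $z_j=(1+|V_j|)^2(1+|U|)^2$. The vector $(z_j^2)_{j\le d}$ has bounded means and $\mu_4\lesssim L^2$. Lemma B.1 therefore gives $\max_j\mathbb E_nz_j^2\lesssim_P1+\sqrt{L^5/n}\lesssim1$.

With probability $1-o(1)$ we have $\max_m\|a_m\|_\infty\le1$. On that event, the identities $\widehat U^2-U^2=2UR+R^2$ and $\widehat V_j\widehat V_k-V_jV_k=a_j\widehat V_k+V_ja_k$ give
$$|\widehat V_j\widehat V_k\widehat U^2-V_jV_kU^2|\le(z_j+z_k)(|R|+|a_j|+|a_k|)+(1+\|V\|_\infty)^2R^2 .$$
Average, using Cauchy–Schwarz for the first term and (D.1) for the second:
$$\|\widehat\Gamma-\mathbb E_nVV'U^2\|_\infty\lesssim_P\mathbf l_n+n^{-1/4}+(\mathbf l_n^2+n^{-1/2})\log(dn)\lesssim\tau_n+\kappa_n .$$
Lemma B.1 with $\mu_4(VV'U^2)\lesssim L$ gives $\|\mathbb E_nVV'U^2-\Gamma\|_\infty\lesssim_P\kappa_n$. The claim follows from $\kappa_n\lesssim\omega_n$, Lemma D.2 and
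$$\widehat\Sigma-\Sigma=\widehat\Omega(\widehat\Gamma-\Gamma)\widehat\Omega+(\widehat\Omega-\Theta)\Gamma\widehat\Omega+\Theta\Gamma(\widehat\Omega-\Theta).\qquad ∎$$

### D.5. Proof of Theorem 4.3

**Step 1 (Known variances).** Put $\psi_m=(\operatorname{diag}\Sigma)^{-1/2}\Theta V_mU_m$ and $\xi_m=(\psi_m,-\psi_m)\in\mathbb R^{2d}$. These are local martingale differences whose average covariance is that of $(Z,-Z)$. Their coordinates have bounded variances, as in the proof of Theorem 4.2.

Since $\|\xi_m\|_\infty\lesssim\|V_mU_m\|_\infty$, Assumption 4.7(1) and (D.1) give
$$\mu_8(\xi)^3\lesssim\min(\pi_n,\sqrt L)^3\le\pi_nL .$$
Thus Assumption 4.7(2) implies (C.2). By Lemma D.3, $M=\max(S_n/\sqrt n)+o_P(L^{-1/2})$. Lemma C.3(a) now proves (4.1). In particular, $M\lesssim_P\sqrt L$.

**Step 2 (Estimated variances).** Assumption 4.7(2) implies $L^5\lesssim n$. Under the additional hypothesis, Lemma D.4 gives $\|\widehat\Sigma-\Sigma\|_\infty=o_P(L^{-2})$. By (D.5),
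$$\|\widehat{\mathcal C}-\mathcal C\|_\infty=o_P(L^{-2}),\qquad \widehat M=M\big(1+o_P(L^{-2})\big)=M+o_P(L^{-1/2}).$$
Lemma C.3(a) gives $\mathrm{Kol}(\widehat M,\|Z\|_\infty)\to0$. Lemma C.3(b), applied to $(Z,-Z)$ and $(\widehat Z,-\widehat Z)$ for the realized $\widehat{\mathcal C}$, shows that the conditional distribution function of $\|\widehat Z\|_\infty$ is uniformly within $o_P(1)$ of the distribution function $\Psi$ of $\|Z\|_\infty$. This proves (4.2).

**Step 3 (Coverage).** Both distribution functions are continuous by Lemma C.1. Step 2 therefore shows that $\Psi(\widehat c)\to_P1-\vartheta$ and that $\Psi(\widehat M)$ converges in law to the uniform distribution on $[0,1]$. The event in (4.3) is $\{\widehat M\le\widehat c\}$, and
$$\{\Psi(\widehat M)<\Psi(\widehat c)\}\subseteq\{\widehat M\le\widehat c\}\subseteq\{\Psi(\widehat M)\le\Psi(\widehat c)\}.$$
The probabilities of both outer events tend to $1-\vartheta$. ∎
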